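# Minimizing Group Walk Centrality on Minor-Free Graphs: An Approximation Scheme in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group walk centrality $H(S)$ is the expected time that a random walk, started from its stationary distribution, needs to reach a vertex set $S$. Xia, Xu, Zhang and Zhang proved that minimizing $H(S)$ over groups of $k$ vertices is NP-hard. Their greedy method approximates the improvement over the best single vertex, but it can miss the minimum itself by an unbounded factor. We give an approximation scheme for the minimum on connected weighted undirected graphs that exclude a fixed minor, such as planar graphs. With high probability it returns exactly $k$ vertices whose centrality is within a factor $1+\epsilon$ of optimal. Its expected running time is $2^{\mathrm{poly}(1/\epsilon)}\,n\log^{O(1)}(n\Omega)$ for every $k$, where $n$ is the number of vertices and $\Omega$ is the ratio of the largest to the smallest edge weight. Unless P = NP, general graphs admit no deterministic polynomial-time approximation scheme, and planar graphs admit no fully polynomial one.

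## 1 Introduction

Random walks model search, routing and diffusion in networks, and the cost of such a process is often a hitting time. Averaging the hitting time of a vertex over a stationary starting point gives its walk centrality. Averaging once more, over the target, gives the Kemeny constant.

Placing replicas or sensors calls for many targets at once. Xia, Xu, Zhang and Zhang [1] therefore introduced the *group walk centrality* $H(S)=\sum_i\pi_iH_{iS}$, where $\pi$ is the stationary distribution and $H_{iS}$ is the expected time to reach $S$ from $i$. Their problem MinGWC asks for a group of $k$ vertices attaining $\mathrm{OPT}=\min_{|S|=k}H(S)$.

**Motivations.** The greedy algorithms of [1] leave two gaps. First, they approximate the difference $\min_uH(\{u\})-\mathrm{OPT}$, which gives no constant bound on $H(S)/\mathrm{OPT}$. Second, the faster algorithm takes $\widetilde O(km\epsilon^{-2})$ time on a graph with $m$ edges, which is nearly linear only for small $k$. One would like a nearly optimal group, of any size, in nearly linear time. Near-optimality is NP-hard on general graphs, so some structure is needed. Planarity is a natural choice: the four model networks in [1] are planar, and three of its four largest real networks are road maps.

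**Contributions.** We close both gaps on every class of graphs that excludes a fixed minor.

- On such graphs, any group of $k\ge2$ vertices that is not $(1+\epsilon)$-optimal has an *improving family* of swaps, each of size $\mathrm{poly}(1/\epsilon)$ (Theorem 5.4).
- On any graph, the existence of such a family lets us improve the group substantially in nearly linear time (Theorem 6.7). Listing the swaps would take $n^{\mathrm{poly}(1/\epsilon)}$ time. We avoid this by showing that strong electrical interactions among the current targets form a graph of bounded degree.
- Together these give a randomized $(1+\epsilon)$-approximation with exactly $k$ vertices in expected time $2^{\mathrm{poly}(1/\epsilon)}n\log^{O(1)}(n\Omega)$ (Theorem 7.1). The algorithm computes no embedding or separator. The excluded minor enters only through the analysis and the choice of parameters.

## 2 Preliminaries

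In this section, we fix notation, express $H(S)$ as an energy, and state the tools that we cite.

### 2.1 Notations

Let $\mathcal G=(V,E,w)$ be connected and undirected, with $n$ vertices, $m$ edges, Laplacian $L$, and weights scaled to lie in $[1,\Omega]$. Let $d$ be the sum of the weighted degrees $d_v$, so that $\pi_v=d_v/d$. Vectors on subsets of $V$ are extended by zero. Running times count arithmetic operations.

For a nonempty set $S$, let $G$ be the inverse of the grounded Laplacian $L_{-S}$, padded with zeros. Let $P_{vs}$ be the probability that the walk from $v$ enters $S$ at $s$. Define
$$C=P^\top LP,\qquad h=G\pi,\qquad \mu=P^\top\pi,\qquad \|\nu\|_G^2=\nu^\top G\nu,\qquad \mathcal E(S)=\|\pi\|_G^2 .$$
By [1], $H(S)=d\,\mathcal E(S)$, and $\mathcal E$ does not increase when $S$ grows.

We use the following standard facts [9]. The ratio $G_{uv}/G_{vv}\ge0$ is the probability that the walk from $u$ visits $v$ before $S$. The matrix $C$ is the Schur complement of $L$ onto $S$, and is the Laplacian of a connected network. Finally,
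$$LPa=Ca,\qquad LG\nu=\nu-P^\top\nu. \tag{1}$$

### 2.2 Electrical Flows

A *flow* $\Phi$ is an antisymmetric function on oriented edges, and $\operatorname{div}\Phi$ is its net outflow. Put $\langle\Phi,\Phi'\rangle=\sum_{e\in E}\Phi(e)\Phi'(e)/w_e$ and $\nabla\varphi(u,v)=w_{uv}(\varphi_u-\varphi_v)$. Then $\operatorname{div}\nabla\varphi=L\varphi$ and $\langle\Phi,\nabla\varphi\rangle=\varphi^\top\operatorname{div}\Phi$. In particular, $\nabla Pa$ and $\nabla G\nu$ are orthogonal. The flow $f_S=\nabla h$ has divergence $\pi-\mu$ and squared norm $\mathcal E(S)$.

We use Thomson's principle in the form
$$\operatorname{div}\Phi\ge\pi\text{ on }V\setminus S\quad\Longrightarrow\quad\mathcal E(S)\le\|\Phi\|^2. \tag{2}$$
Indeed, the hypothesis forces $S\neq\varnothing$, and $h\ge0$ gives $\mathcal E(S)=\pi^\top h\le\langle\Phi,f_S\rangle$.

A sum $F=\sum F_i$ is *conformal* if on every edge each $F_i$ is zero or has the sign of $F$. Write $\Delta(\Phi)=2\langle f_S,\Phi\rangle+\|\Phi\|^2=\|f_S+\Phi\|^2-\mathcal E(S)$. Conformal sums satisfy
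$$\sum\|F_i\|^2\le\|F\|^2,\qquad\sum\Delta(F_i)\le\Delta(F). \tag{3}$$
Gradients are acyclic. An acyclic flow is a conformal sum of path flows, each running from a vertex of positive divergence to one of negative divergence.

### 2.3 Algorithmic and Structural Tools

**Lemma 2.1 ([10]).** A system in a grounded Laplacian can be solved to relative error $\delta$ in the energy norm in expected time $m\log^{O(1)}n\cdot\log(1/\delta)$.

A product with $G$, $P$, $P^\top$ or $C$ therefore costs one solve.

**Lemma 2.2 ([11]).** Given $n$ vectors, a scaled random sign matrix with $\mathrm{poly}(\ell/\zeta)\log n$ rows preserves, with high probability, the squared norm of every linear combination of at most $\ell$ of them up to a factor $1\pm\zeta$.

**Lemma 2.3 ([12]; see also [13]).** For every $t$ there is a $t'$ such that every $K_t$-minor-free graph has a tree decomposition of adhesion at most $t'$ whose torsos have the following form. After deleting at most $t'$ *apices*, the torso is the union of a graph drawn on a surface of Euler genus at most $t'$ and at most $t'$ disjoint *vortices*. Each vortex meets the drawn graph exactly in the vertices $x_1,\dots,x_l$ on the boundary of its own empty disc, in this order. It has a path decomposition $(B_1,\dots,B_l)$ of width at most $t'$ with $x_j\in B_j$.

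Here a torso is the graph induced by a bag, with every adhesion set made a clique.

**Lemma 2.4 ([13]).** A graph of bounded Euler genus with a dominating set of size $N$ has treewidth $O(\sqrt N)$.

## 3 Limits of Approximation for the MinGWC Problem

In this section, we explain why a new algorithm and a restriction on the graph are both needed.

Consider the path $v_1,\dots,v_5$ with weights $z,1,1,z$. The unique best single vertex is $v_3$, so greedy selection starts there. Every pair containing $v_3$ has $d^2\mathcal E\ge(2z+1)^2$, whereas $\{v_2,v_4\}$ has $d^2\mathcal E=2z+2$. The greedy ratio is thus at least $2z$.

The next statement is a quantitative form of the reduction in [1].

**Proposition 3.1.** Unless P = NP, MinGWC has no deterministic polynomial-time approximation scheme on unweighted cubic graphs, and no fully polynomial one on unweighted planar cubic graphs.

*Proof.* Suppose a $k$-set $S$ in a cubic graph leaves $u$ edges uncovered. The probabilities of avoiding $S$ through times 0 and 1 give $nH(S)\ge n-k+2u/3$, with equality if $u=0$. Let $k\ge n/2$ be the vertex cover number, which we can guess. A $(1+\epsilon)$-optimal group has $u\le3\epsilon k/2$, so it yields a vertex cover of size at most $(1+3\epsilon/2)k$. For $\epsilon=1/(2n)$ this cover is minimum. Vertex cover is APX-hard on cubic graphs [14] and NP-hard on planar cubic graphs [15]. ∎

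## 4 Dividing a Flow in a Minor-Free Graph

In this section, $\mathcal G$ is $K_t$-minor-free. We split an acyclic flow into pieces that have few endpoints each.

**Lemma 4.1.** There is a constant $c_t\ge1$ with the following property. Let $F$ be acyclic, with divergence supported on a set $Z$ of size $N\ge1$. Then there are a conformal sum $F=F_1+F_2$ and sets $Z_1,Z_2$ covering $Z$ such that $\operatorname{div}F_i$ is supported on $Z_i$ and
$$N/3\le|Z_i|\le 2N/3+c_t\sqrt N,\qquad |Z_1|+|Z_2|\le N+2c_t\sqrt N .$$

*Proof.* In the decomposition of Lemma 2.3, choose a bag $X$ such that each component of $\mathcal G-X$ contains at most $N/2$ vertices of $Z$. Call a component *occupied* if it meets $Z$. The neighborhood of any component is a clique of size at most $t'$ in the torso. Let $Y_0$ consist of $Z\cap X$ and the neighborhoods of the occupied components, so $|Y_0|\le t'N$. Let $Y$ consist of $Y_0$, the apices and the vortex vertices.

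Write $F$ as a conformal sum of weighted directed paths, initially single edges. At a vertex $v\notin Z$ we may *splice* a path ending at $v$ with one starting at $v$: subtract the smaller weight from both and give it to their concatenation. This reduces the number of paths with an end at $v$. Since $\operatorname{div}F(v)=0$, repeated splicing *clears* $v$, leaving no such path.

First clear all vertices of unoccupied components. Every path with both ends in $X$ now joins two vertices adjacent in the torso.

Next we clear $X\setminus Y$ while maintaining a drawing on the surface. Keep the drawn edges inside $Y$. Replace each other drawn edge by parallel curves, one for each path with the same ends. To clear $v$, first splice away the paths between $v$ and apices. The new paths have an apex as an end and are not drawn. As long as paths remain at $v$, some incoming curve is next to an outgoing curve in the rotation at $v$. Splice these two, and draw the new curve alongside them. This creates no crossing and does not enter the discs.

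Let $\Gamma$ be the graph on $V$ that joins the two ends of each final path. Let $\Gamma_Y$ be $\Gamma[Y]$ together with the torso edges inside $Y$. In its drawn part, add the boundary cycle of each disc and a central vertex adjacent to that cycle. The result is dominated by its vertices in $Y_0$ and the centers, so it has treewidth $O_t(\sqrt N)$ by Lemma 2.4. In every bag, delete the centers, replace each boundary vertex $x_j$ by $B_j$, and add the apices. Consecutive boundary vertices are adjacent, so this gives a tree decomposition of $\Gamma_Y$ of width $O_t(\sqrt N)$.

Assign each vertex of $Z\cap X$ to a node whose bag contains it. For each occupied component, assign all its vertices in $Z$ to one node whose bag contains its neighborhood. Choose a node whose removal leaves subtrees with at most $N/2$ assigned vertices each, and let $W$ be its bag.

A component of $\Gamma-W$ that meets $Y$ has all its vertices in $Z$ assigned to one subtree. Any other component lies in one occupied component or is a cleared vertex. Hence every component contains at most $N/2$ vertices of $Z$, and the components can be grouped into two sides $V_1,V_2$ with at most $2N/3$ each. Put each path into an $F_i$ for which both its ends lie in $V_i\cup W$, and set $Z_i=(Z\cap V_i)\cup W$. ∎

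We iterate this lemma as in Frederickson's construction of $r$-divisions [16].

**Lemma 4.2.** For $\delta\in(0,1]$, let $r=\lceil2352c_t^2/\delta^2\rceil$. Let $F$ be acyclic, with divergence supported on the disjoint union of $T$ and $T'$. Then there are a conformal sum $F=\sum F_i$ and sets $Z_i$ of size at most $r$ that cover $T$, with $\operatorname{div}F_i$ supported on $Z_i\cup T'$. The *excess* $\sum|Z_i|-|T|$ is at most $\delta|T|$, and is zero if $|T|\le r$.

*Proof.* Suppose first that $T'=\varnothing$. Starting from $Z=T$, apply Lemma 4.1 to every piece with $N>r$. The new sizes $N_1,N_2$ lie in $[N/3,3N/4]$, so $\sqrt{N_1}+\sqrt{N_2}\ge\frac87\sqrt N$. Hence the sum of $N-14c_t\sqrt N$ over all pieces never increases. If any split occurs, each final piece has $N\ge r/3$, and so $14c_t\sqrt N\le\delta N/2$. Thus $\sum|Z_i|\le|T|/(1-\delta/2)\le(1+\delta)|T|$.

In general, decompose $F$ into paths and apply the above to the paths with both ends in $T$. Add a path with exactly one end in $T$ to a piece whose set contains that end. Add the remaining paths to any piece. ∎

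## 5 Improving Families of Swaps

In this section, we show that a suboptimal group in a minor-free graph admits a family of small swaps with a large total gain. Fix $S$ with $2\le|S|=k<n$.

### 5.1 Definition and Expression

For $I\subseteq S$, put
$$\Psi_I(g)=\sup\{2a^\top g-a^\top Ca:\ a\ge0\text{ supported on }I\}.$$
This function is nonnegative and nondecreasing in $g$.

**Definition 5.1.** A *$q$-swap* consists of sets $I\subseteq S$ and $J\subseteq V\setminus S$ with $|J|\le|I|\le q$, and a vector $\nu\ge0$ supported on $J$. Its energy, benefit and cost are
$$e=\|\nu\|_G^2+\Psi_I(\mu-P^\top\nu),\qquad b=h^\top\nu,\qquad c=e-2b .$$
A family of $q$-swaps with disjoint sets $I$ is *$(q,\gamma)$-improving* if
$$\sum c\le-\gamma\,\mathcal E(S),\qquad\sum(e+b)\le50\,\mathcal E(S),\qquad\Big\|\sum\nu\Big\|_G^2\le200\,\mathcal E(S).$$

A swap closes the targets in $I$ and opens those in $J$, which absorb the amounts $\nu$. The last condition will let us perform many swaps at once.

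**Lemma 5.2.** Suppose $\operatorname{div}\Phi$ equals $\mu$ on $I$, equals $-\nu^\circ$ on $J$, and vanishes outside $S\cup J$. Then
$$\|\nu^\circ\|_G^2+\Psi_I(\mu-P^\top\nu^\circ)\le\|\Phi\|^2. \tag{4}$$
Moreover, some $\nu$ with $0\le\nu\le\max(\nu^\circ,0)$ has $e\le\|\Phi\|^2$ and $c\le\Delta(\Phi)$.

*Proof.* Inequality (4) follows from $\|\Phi\|^2\ge2\langle\Phi,\nabla\varphi\rangle-\|\nabla\varphi\|^2$ with $\varphi=Pa-G\nu^\circ$. Also $\langle f_S,\Phi\rangle=-h^\top\nu^\circ$.

Let $\nu$ be the projection of $\nu^\circ$, in the norm $\|\cdot\|_G$, onto the nonnegative vectors on $J$. Then $\|\nu\|_G\le\|\nu^\circ\|_G$. The function $u=G(\nu-\nu^\circ)$ is nonnegative on $J$ and vanishes where $\nu>0$. By the maximum principle, $u\ge0$ everywhere, so $h^\top\nu\ge h^\top\nu^\circ$. At every zero of $u$ we have $Lu\le0$. By (1), this gives $P^\top\nu\ge P^\top\nu^\circ$, and $\nu\le\nu^\circ$ wherever $\nu>0$. The claims follow. ∎

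### 5.2 Saving Budget

The excess in Lemma 4.2 has to be paid for. We adapt the isolated pairs of Cohen-Addad, Klein and Mathieu [6].

Let $\eta\le1/100$ and $p=\eta^6/32$. Let $(\lambda_{so})$ be a nonnegative square matrix with positive row sums $\mu_s$ and column sums $\mu'_o$. Call $(s,o)$ *matched* if $\lambda_{so}\ge(1-\eta)\max(\mu_s,\mu'_o)$. These pairs form a matching. Let $n_1$ be the number of unmatched rows, which is also the number of unmatched columns.

**Lemma 5.3.** There are a random set $D$ of $\lfloor pn_1\rfloor$ unmatched columns and random numbers $x_{so}$ with $\mathbb E x_{so}^2\le\eta^2$, such that $(\lambda_{so}x_{so})$ has zero row sums and has column sum $-\mu'_o$ for each $o\in D$.

*Proof.* Say that $o$ *captures* $s$ if $\lambda_{so}\ge(1-\eta)\mu_s$. Each row is captured at most once, and unmatched columns capture only unmatched rows. So at least $n_1/2$ unmatched columns capture at most one row. For such a column $o$, the rows that it does not capture supply a mass $M_o\ge\eta\mu'_o$. For these rows $s$ and for $o'\ne o$, put
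$$\vartheta_o(s,o')=\mu'_o\,\frac{\lambda_{so}}{M_o}\,\frac{\lambda_{so'}}{\mu_s-\lambda_{so}}\le\frac{\lambda_{so}\lambda_{so'}}{\eta^2\mu_s}.$$
The total mass of $\vartheta_o$ is $\mu'_o$.

Mark each column independently with probability $1/2$. With probability at least $1/4$, the column $o$ is marked while at least half of $\vartheta_o$ lies on unmarked columns. Hence there is a set $D_0$ of at least $n_1/8$ such columns, each having at least half of $\vartheta_o$ outside $D_0$. Restrict $\vartheta_o$ to $o'\notin D_0$ and rescale it to mass $\mu'_o$.

For $o\in D_0$, define $x^o$ so that $(\lambda x^o)$ moves the amount $\vartheta_o(s,o')$ from entry $(s,o)$ to entry $(s,o')$, for all $s$ and $o'$. Entrywise, $\sum_{o\in D_0}|x^o|\le2/\eta^2$. Let $D$ be a uniformly random subset of $D_0$ of size $\lfloor pn_1\rfloor$, and let $x=\sum_{o\in D}x^o$. Then $\mathbb Ex_{so}^2\le8p(2/\eta^2)^2=\eta^2$. ∎

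### 5.3 Existence of an Improving Family

**Theorem 5.4.** Let $\mathcal G$ be $K_t$-minor-free and let $\epsilon\in(0,1)$. If $H(S)>(1+\epsilon)\mathrm{OPT}$, then $S$ has a $(q,\epsilon/200)$-improving family, where $q=O_t(\epsilon^{-24})$.

*Proof.* Measure energies in units of $\mathcal E(S)$. Put $\eta=\epsilon/100$, $p=\eta^6/32$ and $\delta=p/4$. Take $r$ from Lemma 4.2, and let $q=2r^2$.

Let $O$ be an optimal group, with $\operatorname{div}f_O=\pi-\mu'$. The flow $F=f_O-f_S$ is acyclic, with $\|F\|\le2$ and $\Delta(F)\le-50\eta$. Write it as a conformal sum of flows $F_{so}$ of value $\lambda_{so}$ from $s\in S$ to $o\in O$, where $\lambda$ has row sums $\mu$ and column sums $\mu'$. Common vertices use paths of length zero. By Cauchy–Schwarz on each edge, all coefficients $z_{so}$ satisfy
$$\Big\|\sum|z_{so}||F_{so}|\Big\|^2\le\sum z_{so}^2\langle F_{so},F\rangle. \tag{5}$$
The numbers $\langle F_{so},F\rangle$ are nonnegative and sum to $\|F\|^2$.

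*Step 1: matched pairs.* Take $D$ and $x$ from Lemma 5.3. Put $y_{so}=1+x_{so}$ for pairs that are not matched. For a matched pair, choose $y_{so}$ so that column $o$ of $(\lambda y)$ sums to zero. Define $\Phi_0=\sum y_{so}F_{so}$, and define $\Phi_{so}=(\mu_s/\lambda_{so})F_{so}$ for matched pairs.

Let $Q$ consist of the matched vertices of $S$ and the unmatched vertices of $O$ outside $D$. Then
$$|Q|\le k-\lfloor pn_1\rfloor,\qquad|S\triangle Q|\le2n_1 .$$
The flow $f_S+\Phi_0$ has divergence $\pi$ outside $Q$, so $\mathcal E(Q)-1\le\Delta(\Phi_0)$.

Put $z_{so}=|y_{so}|+\mu_s/\lambda_{so}-1$ for matched pairs, and $z_{so}=|x_{so}|$ otherwise. Minkowski's inequality gives $(\mathbb Ez_{so}^2)^{1/2}\le\eta(2+\eta)/(1-\eta)\le3\eta$. By (5), we can fix an outcome in which $Y=\sum z_{so}|F_{so}|$ has norm at most $6\eta$.

On each edge, $\Phi_0+\sum\Phi_{so}$ differs from $F$ by at most $Y$, and $|\Phi_0|+\sum|\Phi_{so}|\le|F|+Y$. Therefore
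$$\mathcal E(Q)-1+\sum\Delta(\Phi_{so})\le\Delta(F)+36\eta+36\eta^2\le-10\eta. \tag{6}$$
Also $\|\Phi_0\|\le3$, so $F'=f_Q-f_S$ has norm at most 5.

*Step 2: division.* Apply Lemma 4.2 to $F'$ with $T=S\triangle Q$ and $T'=S\cap Q$, obtaining pieces $F_i$. The excess is at most $\lfloor pn_1\rfloor$: it is zero if $pn_1<1$, and at most $pn_1/2$ otherwise.

Call a vertex *private* if it lies in $T$ and in exactly one $Z_i$. At a private vertex of $Z_i$, the flows $F_i$ and $F'$ have the same divergence, and all other pieces have divergence zero. Let $B$ be the set of non-private vertices of $\bigcup Z_i\setminus S$. Its size is at most the excess.

*Step 3: the case $\mathcal E(S\cup B)\ge1-\eta$.* Decompose each $F_i$ into paths. Every path starts in $S\cup B$. Discard those that start in $B$ and end at a non-private vertex. Their sum $F^*$ has divergence supported on $S\cup B$, so $\Delta(F^*)\ge-\eta$ by (2). The divergences at private vertices do not change.

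Let $I_i$ be the set of private vertices in $Z_i\cap S$, and let $J_i=Z_i\setminus S$. The integers $|J_i|-|I_i|$ lie in $[-r,r]$. Their sum is at most $|Q|-k$ plus the excess, so it is nonpositive.

Such integers can be partitioned into groups of at most $2r$ members, each with nonpositive sum. To see this, add ones until the total is zero, and order the terms so that all partial sums lie in $(-r,r]$. Two of the first $2r+1$ partial sums agree, unless fewer than $2r$ terms remain. Remove the terms between them and repeat. Finally, delete the added ones.

For each group, merge the sets $I_i$, the sets $J_i$ and the remaining flows. Lemma 5.2 turns the result into a $q$-swap. It also turns each $\Phi_{so}$ with $s\ne o$ into a swap with $I=\{s\}$ and $J=\{o\}\setminus S$. All the sets $I$ are disjoint. By (3) and (6),
$$\sum c\le\Delta(F')-\Delta(F^*)+\sum\Delta(\Phi_{so})\le-9\eta,\qquad\sum e\le25+9 .$$

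Every remaining path starts in $S$ or ends at a private vertex of $Q\setminus S$. Hence $\sum\nu$ is at most the sum of the amounts absorbed outside $S$ by three flows: the paths starting in $S$, the flow $F'$, and $\sum\Phi_{so}$. These have norms at most 5, 5 and 3. By (4) and $G\ge0$, we get $\|\sum\nu\|_G\le13$, and hence $\sum b\le13$. The family is improving.

*Step 4: the case $\mathcal E(S\cup B)<1-\eta$.* Let $\nu\ge0$ be the amounts absorbed on $B$ by $f_{S\cup B}-f_S$. By (4), $\|\nu\|_G^2-2h^\top\nu\le-\eta$. In particular $\|\nu\|_G\le2$ and $h^\top\nu\le2$.

Apply Lemma 5.3 to the transpose of $\lambda$. With (5), it gives a set $D'\subseteq S$ of size $\lfloor pn_1\rfloor\ge|B|$ and a flow of squared norm at most $4\eta^2$, whose divergence is supported on $S$ and equals $\mu$ on $D'$. Take $a_s=\mu_s/C_{ss}$ in the definition of $\Psi_{D'}$. Since $C$ is nonpositive off the diagonal, (4) gives
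$$\sum_{s\in D'}\Psi_{\{s\}}(\mu)=\sum_{s\in D'}\mu_s^2/C_{ss}\le4\eta^2 .$$
Pair each $v\in B$ with its own $s\in D'$, and form the swap $(\{s\},\{v\},\nu_v)$. As $G\ge0$, the total energy is at most $\|\nu\|_G^2+4\eta^2$. The total cost is therefore at most $-\eta+4\eta^2\le-\eta/2$, and this family is improving. ∎

## 6 Fast Algorithm for Improving a Group

In this section, $\mathcal G$ is arbitrary. We assume that $S$ has a $(q,\gamma)$-improving family with $\gamma\le1$, which the algorithm does not know. The notation $O^*(\cdot)$ hides factors $2^{\mathrm{poly}(q/\gamma)}\log^{O(1)}(n\Omega)$, where the exponent of the logarithm is an absolute constant. Put
$$\gamma_1=\frac{\gamma}{200},\qquad\sigma=\frac{\gamma_1^2}{96q},\qquad\kappa=\frac{c_0\sigma^3}{q^3},\qquad\xi=\frac{q^2\kappa}{\sigma^2},\qquad\zeta=\kappa^{2q^2+5}.$$
Here $c_0$ is a sufficiently small absolute constant, so that errors $O(q\xi)$ are small fractions of $\sigma$.

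### 6.1 Interactions and Blocks

For an energy scale $\Lambda>0$, distinct $s,s'\in S$, and $v,v'\notin S$, define
$$\theta_s=\frac{\mu_s}{\sqrt{\Lambda C_{ss}}},\quad\alpha_v=\frac{h_v}{\sqrt{\Lambda G_{vv}}},\quad\omega_{ss'}=\frac{-C_{ss'}}{\sqrt{C_{ss}C_{s's'}}},\quad\beta_{vs}=\frac{P_{vs}}{\sqrt{G_{vv}C_{ss}}},\quad\rho_{vv'}=\frac{G_{vv'}}{\sqrt{G_{vv}G_{v'v'}}}.$$
All are nonnegative. With zero diagonal, $\omega$ is a normalized adjacency matrix, so its operator norm is at most 1. Let $u_v$ be the unit vector in the direction of $\nabla Ge_v$, so that $\rho_{vv'}=\langle u_v,u_{v'}\rangle$. Put $R=\mathcal E(S)/\Lambda$. By Cauchy–Schwarz, $\alpha_v^2\le R$.

**Lemma 6.1.**

(a) $\beta_{v's}\ge\rho_{vv'}\beta_{vs}$, and $\omega_{ss'}\ge\beta_{vs}\beta_{vs'}$ for $s\ne s'$.

(b) $P_{vs}\ge\beta_{vs}^2/(1+\beta_{vs}^2)$.

(c) Let $\tau\le1$. Suppose $\beta_{v_as_a}\ge\tau$ for $a=1,\dots,N$, and no vertex occurs more than $q$ times among the $s_a$. Then $\sum_{a,a'}\rho_{v_av_{a'}}\le2qN/\tau^2$.

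*Proof.* The Markov property gives $P_{v's}\ge(G_{v'v}/G_{vv})P_{vs}$, which is the first inequality. In the Schur complement onto $S\cup\{v\}$, the vertex $v$ has degree $1/G_{vv}$ and conductance $P_{vs}/G_{vv}$ to $s$. Eliminating $v$ shows that $-C_{ss'}\ge P_{vs}P_{vs'}/G_{vv}$, which is the second. Summing over $s'\neq s$ gives $C_{ss}G_{vv}\ge P_{vs}(1-P_{vs})$, and (b) follows.

For (c), put $g_{aa'}=G_{v_av_{a'}}/G_{v_{a'}v_{a'}}$. The Markov property and (b) give $g_{aa'}\le2P_{v_as_{a'}}/\tau^2$, so $\sum_{a'}g_{aa'}\le2q/\tau^2$. Finally, $\rho_{v_av_{a'}}\le(g_{aa'}+g_{a'a})/2$. ∎

A *block* consists of a closed set $I\subseteq S$ with $|I|\le q$, entries $v_1,\dots,v_j\notin S$ with $j\le q$, and amplitudes $x\in[0,2/\sigma]^I$ and $y\in[0,3]^j$. Entries may repeat. Its *cost* and its *margin* at $s\in I$ are
$$\mathrm{cost}=\|x\|^2-x^\top\omega x+\sum_{a,a'}\rho_{v_av_{a'}}y_ay_{a'}-2\sum_a\min(\alpha_{v_a}y_a,2),$$
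$$\mathrm{mar}_s=\frac{x_s-(\omega x)_s-\theta_s}{1+\theta_s}+\sum_a\min\Big(\frac{\beta_{v_as}y_a}{1+\theta_s},\frac{4q}\sigma\Big).$$
The caps keep every term bounded. If a cap is attained in $\mathrm{mar}_s$, then $\mathrm{mar}_s\ge1$.

**Lemma 6.2.** Take blocks with disjoint closed sets. Suppose that each closed vertex $s$ has $\mathrm{mar}_s\ge\sum\omega_{ss'}x_{s'}$, summed over the closed vertices of the other blocks. Let $A$ arise from $S$ by removing all closed vertices and adding all entries. Then $(\mathcal E(A)-\mathcal E(S))/\Lambda$ is at most the total cost plus the *cross terms* $\rho_{vv'}yy'$, summed over ordered pairs of entries in different blocks.

*Proof.* Put $a_s=x_s\sqrt{\Lambda/C_{ss}}$. Let each entry $v$ with amplitude $y$ contribute $y\sqrt{\Lambda/G_{vv}}$ to $\nu_v$. The hypothesis gives $Ca+P^\top\nu\ge\mu$ on the closed vertices. By (1), the flow $f_S+\nabla(Pa-G\nu)$ has divergence at least $\pi$ outside $A$. Its squared norm is $\mathcal E(S)+a^\top Ca+\|\nu\|_G^2-2h^\top\nu$. Apply (2), and drop the nonpositive terms of $a^\top Ca$ between different blocks. ∎

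**Lemma 6.3.** For some power of two $\Lambda\in[\gamma\mathcal E(S)/(8k),100\mathcal E(S)]$, there are at least $R/O^*(1)$ blocks, called *witnesses*, with disjoint closed sets. Each satisfies
$$j\le|I|,\quad x\le1/\sigma,\quad y_a\le2,\quad\alpha_{v_a}y_a\le2,\quad\mathrm{mar}_s\ge\sigma,\quad\mathrm{cost}\le-\sigma .$$
Moreover, $\|\sum y_au_{v_a}\|^2\le800R$, where the sum runs over all entries of all witnesses.

*Proof.* The swaps with $c\le-\gamma(e+b)/100$ have total cost at most $-\gamma\mathcal E(S)/2$. Their values $e+b$ therefore sum to at least $\gamma\mathcal E(S)/4$. At most $k$ of these values are nonzero. So for some $\Lambda$ in the stated range, $R/O^*(1)$ of them lie in $(\Lambda/2,\Lambda]$. These swaps have $c\le-\gamma_1\Lambda$.

Fix one of them and put $y_v=\nu_v\sqrt{G_{vv}/\Lambda}$, so that $y_v\le1$ and $\alpha_vy_v\le1$. As $\rho\ge0$, some $v\in J$ has $y_v^2-2\alpha_vy_v\le-\gamma_1/q$. Put $\theta_0=\sqrt{\gamma_1/q}/4$. If some $s\in I$ has $\theta_s\le\theta_0$, use the block that closes only $s$, with $x_s=2\theta_0$ and the single entry $v$. Its margin is at least $\theta_0/2$, and its cost is at most $-12\theta_0^2$.

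Otherwise, put $\chi=(\gamma_1\theta_0/24)^2$. Let $x\ge0$, supported on $I$, maximize
$$2x^\top(\theta-\beta^\top y)-\big(\|x\|^2-x^\top\omega x+\chi\|x\|^2\big).$$
At the maximizer, the objective equals the quadratic expression in parentheses. It is at most $\Psi_I(\mu-P^\top\nu)/\Lambda\le1$, so $\|x\|\le\chi^{-1/2}$. First-order optimality gives
$$x_s-(\omega x)_s+(\beta^\top y)_s\ge\theta_s-\chi x_s\ge(1-\gamma_1/24)\theta_s\qquad(s\in I).$$
Multiply $x$ and $y$ by $1+\gamma_1/6$. The left side now exceeds $\theta_s$ by at least $\gamma_1\theta_s/12\ge\sigma(1+\theta_s)$. The cost is at most $c/\Lambda+\gamma_1/2\le-\sigma$, and $x\le1/\sigma$.

In both cases no amplitude $y_v$ has more than doubled. The final claim follows from Definition 5.1 and $\rho\ge0$. ∎

### 6.2 Approximation of the Interactions

We call the solver with error $(\zeta/(n\Omega))^{O(1)}$. The numbers $G_{vv}$, $C_{ss}$ and $\mathcal E(S)$ lie between $(n\Omega)^{-O(1)}$ and $(n\Omega)^{O(1)}$, so this error is absorbed in all bounds below.

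**Lemma 6.4.** In time $O^*(m)$, with probability at least $1/2$, we obtain estimates with $|\tilde z-z|\le\zeta(1+z)$ for all entries $z$ of $\theta,\alpha,\omega,\beta,\rho$. The matrices $\tilde\omega$ and $\tilde\beta$ have $O^*(1)$ nonzero entries per row, and $\tilde\omega$ is symmetric. The matrix $\tilde\rho$ is the Gram matrix of explicit unit vectors $\tilde u_v$ of dimension $O^*(1)$. After projecting out any $2q^2/\kappa^2$ or fewer of these vectors, all residual inner products are at least $-\zeta$.

*Proof.* Let $\zeta'=\zeta^3/100$. As in [18], sketch the vectors $\nabla Ge_v$ and $\nabla Pe_s$, using Lemma 2.2 with accuracy $\zeta'$ and one solve per row. This estimates $G_{vv}$ and $C_{ss}$, hence $\theta$ and $\alpha$, and gives the $\tilde u_v$.

After projecting out $\{u_z:z\in Z\}$, the exact residual inner products are positive multiples of entries of $L_{-(S\cup Z)}^{-1}$, or zero. So they are nonnegative. The sketch preserves the squared distances from $u_v\pm u_{v'}$ to this span up to $1\pm\zeta'$. Polarization gives the last claim.

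The rows of $P$ and of $(C_{ss'}/\tilde C_{ss})$ have $\ell_1$-norm at most 3. We recover them entrywise, to additive error $\zeta'$, by group testing [19]. Hash $S$ into $O(1/\zeta')$ buckets. Multiply the matrix by the indicator of each bucket, and by the indicators of its two halves under each bit of the vertex index. For a given entry, the rest of its bucket has mass at most $\zeta'/10$ with probability at least $3/4$. In that event the bucket sum estimates the entry, and the half sums spell out its index if it is large. Repeat $O(\log n)$ times and take medians.

Estimate $\omega$ from $\omega_{ss'}^2=(C_{ss'}/C_{ss})(C_{s's}/C_{s's'})$. Set $\tilde\beta_{vs}=0$ if $\tilde P_{vs}<\zeta^2/4$, in which case $\beta_{vs}<\zeta$ by Lemma 6.1(b). Otherwise $\tilde P_{vs}$ has relative error at most $\zeta/20$, and we use the formula for $\beta_{vs}$. ∎

From now on we condition on this event. The estimated cost and margins of any block are then correct up to $O(\xi)$.

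### 6.3 Searching for a Block

**Lemma 6.5.** Given $K\subseteq S$ with $|K|\le q$, a set $U\subseteq V\setminus S$, and $j\le q$, a procedure running in time $O^*(1+|U|)$ returns either nothing or a block that closes $K$, has $j$ entries in $U$, and has margins at least $\sigma/4$. Suppose some block of this shape has $x\le1/\sigma$, $y\le2$, margins at least $3\sigma/4$, and cost $z$. Then the procedure returns a block of cost at most $z+O(\xi)$.

*Proof.* Let $o_1,\dots,o_j$ be the entries of the assumed block. Rounding its amplitudes up to multiples of $\kappa$ worsens its cost and margins by $O(\xi)$. We enumerate the rounded amplitudes.

For position $a$, label each $v\in U$ by its $|K|+1$ estimated capped terms with amplitude $y_a$, rounded down to multiples of $\kappa$. There are $O^*(1)$ tuples of labels, and we enumerate them. We may thus assume that we know the set $U_a$ of vertices with the same label as $o_a$. It remains to list $O^*(1)$ tuples from $\prod U_a$, one of which satisfies
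$$\tilde\rho_{v_av_{a'}}\le\tilde\rho_{o_ao_{a'}}+4\kappa\qquad(a\ne a'). \tag{7}$$

We branch on a set $Z$, initially empty. Split each $\tilde u_v$ into its projection onto the span of $\{\tilde u_z:z\in Z\}$ and its residual. Partition the unit ball of the span into cells of diameter $\kappa$, and try every choice of one cell per position. For $a=1,\dots,j$, pick any $v_a\in U_a$ whose projection lies in the chosen cell and whose residual has inner product at most $\kappa$ with the residuals of the earlier picks. If all picks succeed, list the tuple. Otherwise, recurse with the earlier picks added to $Z$.

Follow the branch that always chooses the cells of $o_1,\dots,o_j$. If all picks succeed, then (7) holds: the projected inner products differ by at most $2\kappa$, the new residual inner products are at most $\kappa$, and the old ones are at least $-\zeta$.

If pick $a$ fails, then $o_a$ itself was not eligible. Its residual therefore has inner product above $\kappa$ with that of an earlier pick. Enlarging $Z$ lowers the squared norm of this residual by more than $\kappa^2$. This can happen at most $q/\kappa^2$ times in total, so we cut the recursion at that depth. The search tree has $O^*(1)$ nodes.

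Among the resulting blocks with estimated margins at least $\sigma/2$, return one of least estimated cost. ∎

### 6.4 Spreading Out New Targets

Some entries of a witness interact only weakly with its closed set. We need many substitutes for them that also interact weakly with one another.

**Lemma 6.6.** Let $z_v=y(v)u_v$ for $v\in U$, with known amplitudes $y(v)\in[(\kappa/n)^{O(1)},3]$. Suppose that $N$ of these vectors, with repetition allowed, have a sum of squared norm at most $800R$. In time $O^*(m)$ we can find a nonempty $U'\subseteq U$ whose mean vector has squared norm $O^*(R/N^2)$.

*Proof.* Let $\bar z$ be the mean vector of the current set, initially $U$. One solve, together with the estimates of $G_{vv}$, gives $\langle z_v,\bar z\rangle$ within a factor 1.1 for all current $v$. Delete the vertices whose estimate is at least half of the average estimate, and repeat.

All inner products are nonnegative, so their sum over pairs of current vertices shrinks to at most $2/3$ of its value in each round. The set is therefore empty after $\ell=O(\log(n/\kappa))$ rounds. Some round deletes at least $N/\ell$ of the given vectors. In that round,
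$$\frac N\ell\cdot\frac{\|\bar z\|^2}3\le\sqrt{800R}\,\|\bar z\| .$$
Return the set from the round with the smallest estimate of $\|\bar z\|^2$. ∎

### 6.5 Performing Many Swaps at Once

Let $\tau\in\{\kappa,\kappa^2,\dots,\kappa^{q^2+1}\}$ be a threshold. We say that

- $v$ is *tied* to $s$ if $\tilde\beta_{vs}\ge\tau$;
- $v$ is *near* $s$ if $\tilde\beta_{vs}\ge\kappa\tau$;
- $s$ and $s'$ are *adjacent* if $\tilde\omega_{ss'}\ge\kappa\tau^2$.

Put $M=8/(\kappa\tau^2)^2=O^*(1)$. Each $s$ has at most $M$ adjacent vertices, because the rows of $\omega$ have Euclidean norm at most 1. Each $v$ is near at most $M$ vertices, by Lemma 6.1(b).

Suppose that $v$ is tied to $s$. Lemma 6.1(a) gives
$$\rho_{vv'}\le8\kappa\quad\text{if }v'\text{ is not near }s,\text{ or is tied to some }s'\ne s\text{ not adjacent to }s. \tag{8}$$
Taking $v'=v$ shows that the vertices to which $v$ is tied are pairwise adjacent.

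**Algorithm 1: Improve$(S)$.**

1. Guess $\Lambda$ and compute the estimates of Lemma 6.4. Guess $\tau$, a power of two $N\le k$, and a mode, *single* or *parallel*. Guess a *type*: triples $(i_l,j_l,z_l)$ for $l=1,\dots,g$, and pairs $(A_a,Y_a)$ for $a=1,\dots,j_0$. Here the $i_l$ are positive, $j_0+\sum j_l\le\sum i_l\le q$, and $z_l,A_a,Y_a$ are multiples of $\kappa$ with $|z_l|=O(q^2/\sigma^2)$ and $A_a,Y_a\in[0,3]$. Each guess is uniformly random.
2. Put each $s\in S$ into $X$ independently with probability $1/M$. Call the components of $X$ under adjacency *clusters*. Give each cluster a random color from $\{1,\dots,q\}$.
3. For each cluster of color $l$ and size $i_l$, run Lemma 6.5 with $j_l$ entries from the vertices tied to it. Put the resulting block into pool $l$ if its estimated cost is at most $z_l$.
4. Let $U_0$ be the set of vertices outside $S$ that are near no vertex of $X$. Form *teams*, each using one unused block from every pool.
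   - In single mode, form one team. Add the block that Lemma 6.5 returns for $K=\varnothing$, $U_0$ and $j_0$.
   - In parallel mode, form $N$ teams. For each $a$ with $A_a>0$, run Lemma 6.6 on $\{v\in U_0:\tilde\alpha_vY_a\ge A_a\}$ with $y(v)=A_a/\tilde\alpha_v$. Give each team an independent uniform sample from the output, as a block with one entry of amplitude $y(v)$.
5. Select each team independently with a probability $p_0=1/O^*(1)$ fixed below. The *load* of a selected team is the sum of $\omega_{ss'}$ over its closed vertices $s$ and the closed vertices $s'$ of the other selected teams. Discard the teams with estimated load above $2\kappa$. Apply the remaining blocks to $S$ and return the resulting set $A$.

If a step cannot be completed, the procedure returns $S$.

**Theorem 6.7.** Let $\mathcal G$ be any connected weighted undirected graph, and let $S$, with $2\le|S|<n$, have a $(q,\gamma)$-improving family. Algorithm 1 runs in expected time $O^*(m)$ and returns a set $A$ with $|A|\le|S|$. With probability $1/O^*(1)$,
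$$\mathcal E(A)\le\big(1-1/O^*(1)\big)\,\mathcal E(S).$$

*Proof.* No vertex is tied to two clusters, so Step 3 takes time $O^*(n)$. For Step 5, one product with $C$ estimates the sums of $\omega_{ss'}$ over all selected closed vertices $s'$. Subtracting the estimates within each team gives its load up to an error $O(\zeta)(q^2+\text{load})$. Thus retained teams have load at most $3\kappa$, and discarded teams have load at least $\kappa$. No team adds more vertices than it removes. It remains to prove the improvement.

*Types of witnesses.* Take $\Lambda$ and the witnesses from Lemma 6.3. A witness has at most $q^2$ values $\tilde\beta_{v_as}$. So for some threshold $\tau$, none of them lies in $[\kappa\tau,\tau)$.

Split its closed set into components under adjacency. Each component, with the entries tied to it, forms a block $B_l$. The other entries form a block $B_0$ with empty closed set, and they are near no closed vertex of the witness. Splitting removes nonnegative terms in $\rho$, and terms in $\beta$ and $\omega$ whose coefficients are at most $2\kappa$. Hence all margins stay at least $3\sigma/4$, and
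$$\sum_{l\ge0}\mathrm{cost}(B_l)\le-\sigma+O(\xi).$$

Define the type of the witness as follows. For $l\geq1$, the numbers $i_l$ and $j_l$ count the closed vertices and the entries of $B_l$. The number $z_l=\mathrm{cost}(B_l)+O(\xi)$ is a multiple of $\kappa$ that bounds the estimated cost guaranteed by Lemma 6.5. For the entries of $B_0$, round $\tilde\alpha_{v_a}y_a$ down to $A_a$ and $y_a$ up to $Y_a$.

There are $O^*(1)$ types, so $R/O^*(1)$ witnesses share a threshold and a type. The algorithm guesses these and $\Lambda$ with probability $1/O^*(1)$.

*Separation.* Call such a witness *separated* if its components are clusters with the correct colors and the entries of $B_0$ lie in $U_0$. This requires at most $q$ vertices to lie in $X$, at most $2qM$ others to lie outside $X$, and at most $q$ colors to be right. It has probability at least $(16Mq)^{-q}$.

So with probability $1/O^*(1)$, at least $R/O^*(1)$ witnesses are separated, and the guess $N$ is their number rounded down to a power of two. Condition on this event. Every pool then contains at least $N$ blocks, and $R=O^*(N)$.

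*Choice of mode.* The separated witnesses supply the $N$ vectors required by Lemma 6.6, since their entries have $y(v_a)\le y_a$. The lower bound on $y(v)$ holds because $A_a\ge\kappa$ and $\alpha_v^2\le R\le8k/\gamma$. Two independent samples therefore have expected cross term at most some $\vartheta=O^*(1/N)$.

If $\vartheta\le\kappa/q^2$, suppose that parallel mode was guessed, and put $N'=N$. Otherwise $N=O^*(1)$; suppose that single mode was guessed, and put $N'=1$. In both cases there are $N'\ge R/O^*(1)$ teams.

*Feasibility.* Distinct clusters are not adjacent. For a closed vertex of a retained team, the sum in Lemma 6.2 is thus at most $(2/\sigma)(2q\kappa+3\kappa)\le\sigma/4$. So Lemma 6.2 applies.

*Cost.* The costs of the blocks in a team sum to at most $-\sigma+O(q\xi)$. In single mode this follows from Lemma 6.5. In parallel mode, sample $a$ costs at most $Y_a^2-2A_a+O(\kappa)$, and $\rho\ge0$ gives $\sum_a(Y_a^2-2A_a)\le\mathrm{cost}(B_0)+O(q\kappa)$.

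By (8), the cross terms within a team sum to $O(q^2\kappa)$, apart from those between two samples. Hence
$$\frac{\mathcal E(S)-\mathcal E(A)}\Lambda\ge\frac\sigma2\cdot\#\{\text{retained teams}\}-\Xi_1-\Xi_2. \tag{9}$$
Here $\Xi_1$ sums the cross terms between samples in the same selected team, and $\Xi_2$ sums those between different selected teams. We bound the three terms in expectation.

- Since $\|\omega\|\le1$, the expected total load is at most $p_0^2qN'$. So at least $p_0N'(1-p_0q/\kappa)$ teams are retained in expectation.
- The choice of mode gives $\mathbb E\Xi_1\le p_0N'\kappa$.
- In single mode $\Xi_2=0$. In parallel mode, consider the vectors $yu_v$ of all entries of all teams. The sum over tied entries has squared norm $O^*(N)$, by Lemma 6.1(c). The sum over samples has expected squared norm at most $9qN+q^2N^2\vartheta=O^*(N)$. Thus $\mathbb E\Xi_2\le p_0^2\,O^*(N')$.

The hidden factors do not depend on $p_0$. So a sufficiently small $p_0=1/O^*(1)$ makes the right side of (9) at least $p_0N'\sigma/4\ge R/O^*(1)$ in expectation. The left side never exceeds $R$. It is therefore at least $R/O^*(1)$ with probability $1/O^*(1)$. ∎

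## 7 Nearly Linear Approximation Scheme for the MinGWC Problem

In this section, we combine the two preceding results. Take $q$ from Theorem 5.4 and $\gamma=\epsilon/200$. Let $\phi=1/O^*(1)$ be a lower bound on both the probability and the relative improvement in Theorem 6.7.

**Algorithm 2: SchemeMinGWC$(\mathcal G,k,\epsilon)$.**

1. Let $S$ be any set of $k$ vertices.
2. Repeat $O(\phi^{-2}\log(n\Omega))$ times:
   - Compute $A=\text{Improve}(S)$, and add arbitrary vertices until $|A|=k$.
   - Estimate $\mathcal E(A)$ and $\mathcal E(S)$ to relative error $\phi/10$. If the estimated ratio is at most $1-\phi/2$, replace $S$ by $A$.
3. Return $S$.

**Theorem 7.1.** Fix $t$. There is a randomized algorithm that takes a connected undirected $K_t$-minor-free graph with $n$ vertices and weights in $[1,\Omega]$, an integer $1\le k\le n$, and $\epsilon\in(0,1)$. It returns a set $S$ of exactly $k$ vertices such that, with probability at least $1-1/n$,
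$$H(S)\le(1+\epsilon)\min_{|S'|=k}H(S').$$
Its expected running time is $2^{\mathrm{poly}(1/\epsilon)}\,n\log^{O(1)}(n\Omega)$. The polynomial depends on $t$, and the exponent of the logarithm is an absolute constant.

*Proof.* The case $k=n$ is trivial. For $k=1$, approximate all walk centralities with the algorithm ApproxHK of [1] and return the best vertex. Otherwise run Algorithm 2.

The value $\mathcal E(S)$ never increases. As long as $H(S)>(1+\epsilon)\mathrm{OPT}$, Theorems 5.4 and 6.7 show that each round multiplies it by at most $1-\phi$, with conditional probability at least $\phi$. All values of $\mathcal E$ on $k$-sets lie within a factor $(n\Omega)^{O(1)}$ of one another. So there can be only $O(\phi^{-1}\log(n\Omega))$ such successes, and a Chernoff bound gives the stated probability. Each round takes expected time $O^*(m)$, and $m=O_t(n)$. ∎

## 8 Related Work

Greedy guarantees for the decrease of a supermodular objective were obtained for absorbing random-walk centrality [2], current-flow group closeness [3], and group walk centrality [1]. Angriman et al. [4] stress how such guarantees differ from approximation in the usual sense. Yalamanchili and Bhaskara [5] obtain bicriteria bounds for related resistance objectives through column subset selection. We know of no published approximation scheme for MinGWC.

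The closest results concern shortest-path objectives. Cohen-Addad, Klein and Mathieu [6] proved that local search is an $n^{\mathrm{poly}(1/\epsilon)}$-time scheme for $k$-median on minor-free graphs. On planar graphs, there is an efficient scheme for uniform facility location [7], and a $k$-median scheme with running time $\widetilde O((k/\epsilon)^{\mathrm{poly}(1/\epsilon)}n)$ [8]. Section 5 takes from [6] the plan of isolating pairs, deleting optimal centers, and balancing regions. Their analysis uses Voronoi cells, which are not available here because a walk may be absorbed at any target.

Several other ingredients have precedents. Decomposing the difference of two flows is standard in capacitated facility location [17]. Uncrossing flow paths on a surface is folklore, and the projection in Lemma 5.2 is the reduced function of potential theory. Step 2 of Algorithm 1 is the random separation method [20]. The branching in Lemma 6.5 resembles the iterative refinement used in parameterized clustering [21], and Lemma 6.6 resembles filtering in parallel submodular maximization [22].

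## 9 Conclusion

We showed that, on weighted graphs excluding a fixed minor, a group of exactly $k$ vertices with nearly minimum walk centrality can be found in nearly linear time, for every $k$. The excluded minor is used to prove that improving swaps exist. Finding and applying them works on all graphs.

The result is theoretical. The factor $2^{\mathrm{poly}(1/\epsilon)}$ in our analysis is far too large for practical use, and we report no experiments. Reducing this factor is a natural next problem, as is determining the best possible approximation ratio on general graphs.
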